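# THE RANDOM MULTIDIMENSIONAL KNAPSACK PROBLEM WITH ARBITRARILY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Consider the zero-one knapsack problem with $n$ variables, $m$ constraints, independent uniform $[0,1]$ coefficients and smallest capacity $\beta n$, where $0<\beta<1/2$ is fixed. Dyer and Frieze bounded its duality gap for fixed $m$. We let $m$ be arbitrary, and find that the growth of the gap almost stops at $m=\sqrt n$. With $\kappa=\min\{m,\sqrt{n\log(e+m/\sqrt n)}\}$, the gap is $O(\kappa^2\log^2n/n)$ in probability. This order is exact when the capacities are equal and $\log m\le n^{1/8}$. Thus for equal capacities and $m=n^\alpha$ the gap has order $\log^3n$ for every fixed $\alpha>1/2$. For polynomial $m$, one linear program and $\exp(O(\sqrt n\log^{3/2}n))$ further operations solve the problem exactly with probability at least $1-\epsilon$.

## 1. Introduction

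We study the problem IP:

$$\text{Maximise } p\cdot x\quad\text{subject to}\quad Wx\le b,\quad x\in\{0,1\}^n, \tag{1.1}$$

where $W=(w_{ij})$ has $m$ rows, and its relaxation LP, in which $x\in[0,1]^n$. The random model is that of Dyer and Frieze [6]. All $p_j$ and $w_{ij}$ are independent and uniform on $[0,1]$, and

$$b_i=\beta_in,\qquad \min_i\beta_i=\beta,\qquad 0<\beta<1/2\text{ fixed}. \tag{1.2}$$

With probability one the optimal solutions $x^{\rm IP},x^{\rm LP}$ are unique. Write $v_{\rm IP},v_{\rm LP}$ for their values and put

$$\mathrm{GAP}=v_{\rm LP}-v_{\rm IP},\qquad \mathrm{DIST}=\|x^{\rm LP}-x^{\rm IP}\|_1 .$$

For $m=1$, Lueker [11] showed that the expected gap is $O(\log^2n/n)$, and Goldberg and Marchetti-Spaccamela [8] gave an exact algorithm and lower bounds. Dyer and Frieze extended the gap bound and the algorithm to fixed $m$, and showed that only $O(\log n)$ variables change between the two optima. Their constants grow at least exponentially in $m$. Dey, Dubey and Molinaro [5] deduced that branch-and-bound is polynomial for fixed $m$.

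The bound $\mathrm{poly}(m)\log^2n/n$ was proved for Gaussian data by Borst, Dadush, Huiberts and Tiwari [3]. Borst, Dadush and Mikulincer [4] proved it for other models, including packing problems with discrete weights and exponential profits. These results need $n\ge\mathrm{poly}(m)$. For larger $m$ there are the general bounds $m$, from rounding down, and $O(\sqrt{n\log m})$, from randomised rounding [14]. Nakamura, Takahashi and Kabashima [12] studied a related model with $m$ proportional to $n$ by the replica method, resolving the optimum to within $n^{1/2+\epsilon}$.

We ask whether the gap keeps growing as constraints are added. Beyond $\sqrt n$ constraints it hardly does. Define

$$L=\log(e+m/\sqrt n),\qquad \kappa=\min\{m,\sqrt{nL}\},\qquad \Gamma=\kappa^2\log^2n/n. \tag{1.3}$$

In the following theorems $n\ge n_0(\epsilon,\beta)$, and no constant depends on $m$.

**THEOREM 1.1.** *For each $\epsilon>0$ there is $a_1=a_1(\epsilon,\beta)$ such that, for every $m\ge1$,*
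$$\Pr(\mathrm{GAP}\le a_1\Gamma)\ge1-\epsilon .$$

**THEOREM 1.2.** *For each $\epsilon>0$ there is $a_2=a_2(\epsilon,\beta)$ such that, for every $m\ge1$:*

(a) *$\mathrm{DIST}\le a_2\kappa\log n$ with probability at least $1-\epsilon$;*

(b) *there is an algorithm which solves one linear program of the size of LP, makes $O(mn^{a_2\kappa})$ further real operations, and with probability at least $1-\epsilon$ finds $x^{\rm IP}$ and certifies its optimality.*

**THEOREM 1.3.** *Suppose that $\beta_i=\beta$ for all $i$ and $\log m\le n^{1/8}$. There are $a_3=a_3(\beta)>0$ and $a_4=a_4(\epsilon,\beta)>0$ such that*
$$\Pr(\mathrm{GAP}\ge a_3\Gamma)=1-o(1),\qquad \Pr(\mathrm{DIST}\ge a_4\kappa\log n)\ge1-\epsilon .$$

For equal capacities the orders of magnitude, in probability, are therefore as follows.

| $m$ | GAP | DIST |
|---|---|---|
| $m\le\sqrt n$ | $m^2\log^2n/n$ | $m\log n$ |
| $n^\alpha$, $\alpha>1/2$ | $\log^3n$ | $\sqrt n\log^{3/2}n$ |
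| $\exp(n^\alpha)$, $0<\alpha\le1/8$ | $n^\alpha\log^2n$ | $n^{(1+\alpha)/2}\log n$ |

For $m=n$, for example, the general bound $O(\sqrt{n\log n})$ is replaced by $\Theta(\log^3n)$. We do not obtain the polynomially small failure probabilities of [4], and we prove no lower bound outside the range of Theorem 1.3.

The informal reason for the change at $\sqrt n$ is this. Since the capacities are of order $n$, the dual prices have bounded sum. A constraint that binds would, if ignored, be overloaded by about $\sqrt{n/L}$, and removing that overload takes a price of about $1/\sqrt{nL}$. So only about $\sqrt{nL}$ constraints can bind, however many there are. Lemma 3.1 makes this precise, after a small perturbation of the profits. The repair of the rounded solution then follows the plan of [11] and [6], but has to work with $O(\kappa\log n)$ items while respecting all $m$ constraints.

## 2. Preliminaries

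An event holds *whp* if its probability tends to 1 uniformly in $m$ and the $\beta_i$. The positive constants $c,C,c_1,C_1,\dots$ depend only on $\beta$, uniformly on compact subsets of $(0,1/2)$. Constants implied by $O(\cdot)$ may also depend on $\epsilon$. The Euclidean norm is $|\cdot|$. The rows and columns of $W$ are $W_i$ and $W^j$, and $G$ is the matrix with entries $g_{ij}=w_{ij}-1/2$.

If $\kappa\log n\ge n$, then Theorems 1.1 and 1.2 are trivial. So we assume $\kappa\log n<n$. Note that $\kappa=m$ implies $m=O(\sqrt n)$, and that $\kappa<m$ implies $\kappa^2=nL\ge n$. In either case

$$\log(mn)=O(\kappa^2/n+\log n). \tag{2.1}$$

We use the inequalities of Chernoff and Hoeffding [9] freely. A weighted sum of independent uniform variables has a log-concave density and a log-concave tail [13]. By symmetry and the Paley–Zygmund inequality, independent uniform variables $g_j\in[-\frac12,\frac12]$ satisfy

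$$\Pr(\theta\cdot g\ge c|\theta|)\ge c\quad\text{for every vector }\theta. \tag{2.2}$$

We also need the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [1, Theorem 1.3], rescaled to $\{0,1\}$. Given vectors $a^j$ of norm at most 1 and numbers $z_j\in[0,1]$, there are random $z'_j\in\{0,1\}$ with

$$E\exp\Big(\theta\cdot\sum_j(z'_j-z_j)a^j\Big)\le e^{5|\theta|^2}\quad\text{for all }\theta. \tag{2.3}$$

**Smoothed profits.** Let $t=1/(4\kappa)$ if $\kappa<m$, and $t=0$ otherwise. Let $Q$ be the law of $U-tg$, where $U$ and $g$ are independent and uniform on $[0,1]$ and $[-\frac12,\frac12]$. Its density is at most 1, and equals 1 on $[t/2,1-t/2]$.

Let $q_j$ be the $p_j$-quantile of $Q$. The $q_j$ are independent with law $Q$. We have $|q_j-p_j|\le t$, and $q_j=p_j$ unless $p_j$ is within $t/2$ of 0 or 1. Hence

$$E\|p-q\|_1\le nt^2\le\kappa^2/n. \tag{2.4}$$

Let $V_{\rm LP},V_{\rm IP}$ be the optimal values for profits $q$. They differ from $v_{\rm LP},v_{\rm IP}$ by at most $\|p-q\|_1$, which is $o(\Gamma)$ whp. From now on linear programs have profits $q$ unless we say otherwise.

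**Duality.** For $u\ge0$ put $\bar q_j=q_j-u\cdot W^j$ and $F(u)=b\cdot u+\sum_j(\bar q_j)_+$. Then $V_{\rm LP}=\min_{u\ge0}F(u)$, and

$$F(u)-q\cdot x=u\cdot(b-Wx)+\sum_j\big((\bar q_j)_+-\bar q_jx_j\big). \tag{2.5}$$

Every term on the right is nonnegative when $x$ is feasible for LP.

Fix $0\le\gamma\le1$ and let $b'=b/(1+\gamma)$. With probability one the program with capacities $b'$ is nondegenerate, with unique primal and dual solutions $x^*,u$. Let

$$S=\{j:0<x^*_j<1\},\qquad N=\{j:x_j^*=0\},\qquad M=\{i:u_i>0\}.$$

Then $M$ is the set of tight rows and $|M|=|S|$. The vector $u$ is determined by $M$ and the items in $S$. For this $u$, the $j$th summand in (2.5) equals $|\bar q_j||x_j-x_j^*|$.

**LEMMA 2.1.** (a) *Always $\|u\|_1\le4/\beta$. Whp $\|u\|_1\ge c$ and $|N|+|S|\ge cn$.*

(b) *Given $N$ and the items outside $N$, the items $(W^j,q_j)$, $j\in N$, are independent. Each has its original law conditioned on $\bar q_j<0$.*

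PROOF. (a) We have $\beta n\|u\|_1/2\le b'\cdot u\le2n$. Suppose $\beta_1=\beta$ and put $c_0=1/2-\beta$. If $\|u\|_1<c_0$, then $x_j^*=1$ whenever $q_j>c_0$. Whp these items have weight $(1-c_0+o(1))n/2>\beta n$ in row 1, which is impossible. Also $|N|+|S|\ge\sum_jw_{1j}-\beta n$.

(b) This is Lemma 2.1 of [6]. The only condition that optimality of the basis imposes on an item of $N$ is $\bar q_j<0$. ∎

The *cost* of a set $J$ disjoint from $S$ is $\sum_{j\in J}|\bar q_j|$. The next estimate appears in [3], following [5], with an extra factor $n^{O(m)}$. We remove that factor by fixing variables, in the spirit of Beier and Vöcking [2].

**LEMMA 2.2.** (a) *The expected number of sets of size $l$, disjoint from $S$ and of cost at most $D$, is at most $(2nD)^l/l!^2$. The sum of these bounds over $l$ is at most $\exp(2\sqrt{2nD})$.*

(b) *If $nD\to\infty$, then whp every $x\in[0,1]^n$ with $\sum_j|\bar q_j||x_j-x^*_j|\le D$ satisfies $\|x-x^*\|_1\le|S|+\lceil8\sqrt{nD}\rceil$.*

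PROOF. Fix $J$ with $|J|=l$, and fix $y\in\{0,1\}^J$. If $x_J^*=y$, then $u$ is the dual solution of the program in which $x_J$ is fixed at $y$. That solution does not depend on $q_J$. The signs of the $\bar q_j$ and the cost bound therefore confine $q_J$ to a simplex of volume $D^l/l!$. Summing over $J$ and $y$ gives (a).

For $l=\lceil8\sqrt{nD}\rceil$ the bound in (a) is at most $4^{-l}$. So whp the $l$ cheapest indices outside $S$ have total cost greater than $D$, which implies (b). ∎

## 3. Proof of Theorem 1.1

We first show that few rows are close to being tight. Let $s=b'-Wx^*$. Let $x^{(i)}$ be the optimal solution when row $i$ is deleted, so that $x^*=x^{(i)}$ whenever $x^{(i)}$ satisfies row $i$. Deleting one constraint at a time is a familiar device; see [7].

**LEMMA 3.1.** *There is a constant $C_0$ such that, with $\lambda=C_0\kappa/n$ and $\Phi=\sum_ie^{-\lambda s_i}$,*
$$\Pr(\Phi>A\kappa)\le C/A+o(1)\quad\text{uniformly in }A\ge1 .$$

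PROOF. If $\kappa=m$ there is nothing to prove. So let $\kappa^2=nL$ and $t=1/(4\kappa)$. For $x\in[0,1]^n$ and a fresh uniform vector $w\in[0,1]^n$, put

$$T_x(z)=\Pr(w\cdot x>z),\qquad \psi_x(z)=Ee^{-\lambda(z-w\cdot x)_+}=\int_0^\infty\lambda e^{-\lambda y}\,T_x(z-y)\,dy .$$

We claim that, for a suitable $C_0$,

$$\psi_x(z)\le C\,T_x(z+2nt)+2e^{-L}\qquad(z\ge\beta n/2). \tag{3.1}$$

If $\|x\|_1<\beta n/4$, then $\psi_x(z)\le e^{-\lambda\beta n/4}\le e^{-L}$, because $L=o(\kappa)$.

Otherwise at least $\beta n/8$ coordinates of $x$ are at least $\beta/8$. Divide them into $l=\lceil C'L\rceil=o(n)$ nearly equal blocks. By (2.2), each block contributes at least $c\sqrt{n/l}$ to $w\cdot x-\|x\|_1/2$ with probability at least $c$. The other coordinates contribute a nonnegative amount with probability at least $1/2$. Taking $C'$ large gives
$$T_x(\|x\|_1/2+2\kappa)\ge e^{-CL}.$$

Define $z_0$ by $T_x(z_0)=e^{-L}$. Hoeffding's inequality gives $z_0\le\|x\|_1/2+\kappa$, so $T_x(z_0+\kappa)\ge e^{-CL}$. The function $-\log T_x$ is convex and nonnegative. Its slope on $(-\infty,z_0+\kappa/2]$ is therefore at most $2CL/\kappa=2C\kappa/n$. Choose $C_0$ to make this equal to $\lambda/2$. Since $2nt\le\kappa/2$, for $z\le z_0$ we get

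$$\psi_x(z)\le2T_x(z)\le2e^{\lambda nt}\,T_x(z+2nt).$$

Here $\lambda nt=C_0/4$. For $z>z_0$ we have $\psi_x(z)\le\psi_x(z_0)\le2e^{-L}$. This proves (3.1).

Let $J(q)=\{j:q_j\notin[t/2,1-t/2]\}$, and let $\mathcal J$ be the event $|J(q)|\le2nt$. It holds whp, since $nt\to\infty$. Row $i$ is independent of $q$ and $x^{(i)}$, and $me^{-L}\le\sqrt n\le\kappa$. So (3.1) gives

$$E[\Phi1_{\mathcal J}]\le\sum_iE\big[1_{\mathcal J}\psi_{x^{(i)}}(b'_i)\big]\le C\sum_iE\big[1_{\mathcal J}T_{x^{(i)}}(b'_i+2nt)\big]+2\kappa. \tag{3.2}$$

To bound the last sum, consider an auxiliary program with weights $W$, capacities $b'$ and profits $\tilde q_j=U_j+t/2$. The $U_j$ are new independent uniform variables on $[0,1]$. Its dual solution satisfies $\|\tilde u\|_1\le4/\beta$.

Fix $i$ and let $q'=\tilde q-tW_i$. The coordinates $q'_j=U_j-tg_{ij}$ are independent with law $Q$, and are independent of the other rows. Let $P$ be the feasible region with row $i$ deleted, and let $x$ maximise $q'\cdot x$ over $P$. Then $(q',x)$ has the same law as $(q,x^{(i)})$. The number $\tilde u_i$ minimises

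$$\phi(y)=yb_i'+\max_{x'\in P}(\tilde q-yW_i)\cdot x'\qquad(y\ge0),$$

and $\phi(y)\ge\phi(t)+(t-y)(W_i\cdot x-b_i')$. Hence $W_i\cdot x>b_i'$ implies $\tilde u_i\ge t$.

Given $q'$ and the other rows, the $w_{ij}$ with $j\notin J(q')$ are independent and uniform on $[0,1]$. The conditional probability that $W_i\cdot x>b'_i$ is thus at least $T_x(b_i'+|J(q')|)$. It follows that

$$\sum_iE\big[1_{\mathcal J}T_{x^{(i)}}(b'_i+2nt)\big]\le\sum_i\Pr(\tilde u_i\ge t)\le\frac4{\beta t}=\frac{16\kappa}\beta .$$

Now use (3.2) and Markov's inequality. ∎

Since $|S|=|M|\le\Phi$, we have in particular

$$|S|\le\kappa\sqrt{\log n}\quad\text{whp}. \tag{3.3}$$

The next lemma plays the part of Lemma 3.4 of [6]. Its target is a centred random vector rather than a fixed one, which removes the loss exponential in the dimension. The proof is in Appendix 1.

**LEMMA 3.2.** *For each $c_*>0$ there is $C_*$ with the following property. Let $d\ge1$ and $C_*d\log n\le k\le n$. Let $Y^1,\dots,Y^k\in R^d$ have independent entries $Y_{il}$, uniform on $[-\ell_{il},\ell_{il}]$, where $\ell_{il}\le1$ and $\sum_l\ell_{il}^2\ge3c_*k$ for each $i$.*

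*On a separate finite probability space, let $\sigma$ be uniform on $\{-1,1\}^k$, let $y\in R^d$ satisfy $E[e^{\theta\cdot y}\mid\sigma]\le e^{10d|\theta|^2}$ for all $\theta$, and let $\mathcal G$ be an event of probability $1-o(1)$. Then whp over the $Y^l$ some outcome in $\mathcal G$ has*
$$\Big\|y+\sum_l\sigma_lY^l\Big\|_\infty\le1/n .$$

By (2.4) it suffices to bound $V_{\rm LP}-V_{\rm IP}$. Choose $A=A(\epsilon,\beta)$ so that $\Pr(\Phi>A\kappa)\le\epsilon/2$ for large $n$, whatever the value of $\gamma$. We work on the event $\Phi\le A\kappa$.

**Case 1: $\kappa\ge n^{2/3}/\log^{0.9}n$.** Take $\gamma=\Gamma/n$. Then $q\cdot x^*\ge V_{\rm LP}/(1+\gamma)\ge V_{\rm LP}-2\Gamma$, and $x^*$ has slack at least $s_i+\beta\Gamma/2$ with respect to $b_i$.

Round the at most $A\kappa$ fractional variables independently. We have $\Gamma^2/\kappa\ge\log^{1.3}n$ and $\Gamma/(\lambda\kappa)\to\infty$. Row $i$ is therefore violated with probability at most

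$$\exp\big(-2(s_i+\beta\Gamma/2)^2/(A\kappa)\big)\le n^{-2}e^{-\lambda s_i}.$$

These probabilities sum to at most $\Phi/n^2=o(1)$. By Hoeffding's inequality again, whp the rounding loses profit at most $\Gamma$. So $V_{\rm LP}-V_{\rm IP}\le3\Gamma$.

**Case 2: $\kappa<n^{2/3}/\log^{0.9}n$.** Put

$$d_0=\lceil3A\kappa\rceil,\quad k=\lceil C_1d_0\log n\rceil,\quad K=C_2k,\quad \gamma=K/(2n),\quad \Delta=C_3K/n,$$

where $C_1,C_2,C_3$ are sufficiently large integers, chosen in that order. By (2.1),

$$K\log(mn)=o(n),\qquad\lambda^2K\log n=o(1). \tag{3.4}$$

Call the rows in $I=\{i:s_i\le1/\lambda\}$ *near* and the others *far*. Then $M\subseteq I$ and $d=|I|\le e\Phi\le d_0$.

We shall fill the spare capacity $\gamma b'$ with two sets of items from $N$. The first removes the bulk of the error in the near rows. The second, through Lemma 3.2, reduces it to $1/n$.

*Step 1: properties of $x^*$.* For a weight vector $w$ let $\hat w=(1,(w_i-\frac12)_{i\in I})\in R^{d+1}$. Expectations over $(w,q)$ refer to a fresh item. The coordinates of $\hat w$ are orthogonal, so Bessel's inequality gives

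$$|E[f(w)\hat w]|\le(Ef^2)^{1/2}\quad\text{for every }f. \tag{3.5}$$

We claim that whp

$$\Big|\frac1n\sum_jx_j^*\hat W^j-E[\hat w1_{q>u\cdot w}]\Big|=o(1). \tag{3.6}$$

There are $\exp O(d_0\log(mn))=e^{o(n)}$ choices of $(I,M,S)$. Fix one, and condition on the items in $S$, which determine $u$. For a unit vector $\theta$, the other terms $\theta\cdot\hat W^j1_{q_j>u\cdot W^j}$ are independent and have bounded subgaussian norm. Their average deviates from its mean by $\delta$ with probability at most $2e^{-c\delta^2n}$. Take a union bound over the choices and over a $\frac12$-net of $5^{d+1}$ directions. The items in $S$ contribute $O(d_0^{3/2}/n)=o(1)$. This proves (3.6).

If $i$ is far then $x^*=x^{(i)}$, and $x^{(i)}$ is independent of $G_i$. So whp $|G_i\cdot x^*|\le\sqrt{n\log(mn)}$ for all far rows. By (3.4),

$$\gamma|G_i\cdot x^*|\le s_i/2\qquad(i\notin I). \tag{3.7}$$

Now condition on $N$ and the items outside $N$. We may assume (3.6), (3.7), $\|u\|_1\ge c$ and $|N|\ge cn$. Some row is tight, so $\mu=\|x^*\|_1/n\ge\beta/2$.

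*Step 2: two types of item.* For $\sqrt z\le\|u\|_1/2$ we have

$$\Pr(u\cdot w\le z)\le2\sqrt z. \tag{3.8}$$

Indeed, $u\cdot w\le z$ forces $\sum_iu_i1_{w_i\le\sqrt z}\ge\|u\|_1/2$, and Markov's inequality applies.

Let $\zeta=2\Delta+t=o(1)$ and $f(w)=(1-u\cdot w)1_{\zeta\le u\cdot w\le1-\zeta}$. By (3.8), $f$ differs from $\Pr(q>u\cdot w\mid w)$ by $o(1)$ in mean square. So (3.5) and (3.6) give

$$\Big|\frac1n\sum_jx_j^*\hat W^j-E[f\hat w]\Big|=o(1),\qquad Ef=\mu+o(1). \tag{3.9}$$

Divide $[0,1]^I$ into cubes of side $\eta$. Call a cube *admissible* if $\zeta\le u\cdot w\le1-\zeta$ throughout it. For a small constant $z$,
$$\Pr(z\le u\cdot w\le1-z)\ge Ef-z-2\sqrt z\ge\beta/4 .$$
As $\|u\|_1\le4/\beta$, we can choose $\eta=\eta(\beta)$ so that the admissible cubes have total volume at least $\beta/4$.

An item $j\in N$ has

- *type 1* if $0<-\bar q_j<\Delta f(W^j)$;
- *type 2* if $\Delta<-\bar q_j<2\Delta$ and its near weights lie in an admissible cube.

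The profits in question lie where $Q$ has density 1. By Lemma 2.1(b), each type has probability at least $\beta\Delta/4$. So whp there are a set $R$ of $K$ items of type 1 and $k$ disjoint pairs of items of type 2. We select them using only their indices and types.

Given the types, these items are independent. Type 1 weights have density $f/Ef\le4/\beta$. The near weights of a type 2 item are uniform on the admissible cubes. For both types, the far weights are uniform and independent of the near weights.

*Step 3: the items of type 1.* Whp the set $\mathcal Z=\{\sum_{j\in R}z_j\hat W^j:0\le z_j\le1\}$ contains

$$\text{the ball of radius }c_1K\text{ about }\gamma\sum_jx_j^*\hat W^j. \tag{3.10}$$

To see this, note that for unit $\theta$ and uniform $w$ the variable $\theta\cdot\hat w$ is log-concave with second moment at least $1/12$. Hence $\Pr(|\theta\cdot\hat w|\le\delta)\to0$ as $\delta\to0$, uniformly in $\theta$ and $d$. Choose $\delta=\delta(\beta)$ so that this probability is at most $1/2$ under the type 1 law. Then $\sum_R|\theta\cdot\hat W^j|\ge\delta K/4$ except with probability $e^{-K/8}$.

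A net of mesh $\delta/(8\sqrt{d+1})$ needs at most $n^{d+1}$ points. So whp $\sum_R|\theta\cdot\hat W^j|\ge\delta K/8$ for all unit $\theta$. Since $\beta/4\le\mu/2\le1/2$, the set $\mathcal Z$ then contains the ball of radius $\beta\delta K/32$ about $(\mu/2)\sum_R\hat W^j$.

The sum $\sum_R\hat W^j$ has mean $KE[f\hat w]/Ef$ and total variance at most $K(d+1)=o(K^2)$. By (3.9), the centre of this ball is whp within $o(K)$ of $\gamma\sum_jx_j^*\hat W^j$. This proves (3.10). We now fix the near weights of the items in $R$.

*Step 4: the pairs.* Write the near weights of the $l$th pair as their cube centres plus offsets $\xi,\xi'$. Reveal the centres and $\xi+\xi'$, but not $Y^l=(\xi-\xi')/2$. The entries of $Y^l$ are then independent and uniform on $[-\ell_{il},\ell_{il}]$, where $\ell_{il}=(\eta-|\xi_i+\xi_i'|)/2$. The $\ell_{il}$ are independent and identically distributed. So whp $\sum_l\ell_{il}^2\ge3c_*k$ for all $i\in I$, with $c_*=c_*(\beta)$.

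A vector $\sigma\in\{-1,1\}^k$ selects one item from each pair. The vectors $\hat W^j$ of the selected items sum to
$$B(\sigma)+\Big(0,\sum_l\sigma_lY^l\Big),$$
where $B(\sigma)$ depends only on revealed data.

For fixed $\sigma$, the vector $B(\sigma)$ is a sum of $k$ independent vectors of norm at most $\sqrt{d+1}$. Their common mean is the mean of $\hat w$ under the type 2 law, which has norm at most $2/\sqrt\beta$ by (3.5). Call $\sigma$ *good* if $|B(\sigma)|\le3k/\sqrt\beta$. By the inequalities of Chebyshev and Markov, whp a fraction $1-o(1)$ of all $\sigma$ are good.

Take $C_2\ge4/(c_1\sqrt\beta)$. For good $\sigma$, (3.10) supplies $z\in[0,1]^R$ with

$$\sum_{j\in R}z_j\hat W^j+B(\sigma)=\gamma\sum_jx_j^*\hat W^j-(2/n,0). \tag{3.11}$$

For other $\sigma$ let $z=0$ on $R$. In both cases put $z_j=x_j^*$ for $j\in S$.

*Step 5: rounding.* Draw $\sigma$ uniformly. Round $z$ to $z'\in\{0,1\}^{R\cup S}$ by (2.3), using the vectors $a^j=(W_I^j/\sqrt{2d},\,\mathbf e_j/\sqrt2)$, where $\mathbf e_j$ is a coordinate vector. With $y=\sum_{R\cup S}(z_j'-z_j)W_I^j$, this gives

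$$E[e^{\theta\cdot y}\mid\sigma]\le e^{10d|\theta|^2},\qquad E[e^{\theta\cdot(z'-z)}\mid\sigma]\le e^{10|\theta|^2}. \tag{3.12}$$

Let $x$ equal $z'$ on $R\cup S$, equal 1 on the items selected by $\sigma$, and agree with $x^*$ elsewhere. For good $\sigma$, (3.11) gives

$$W_Ix=(1+\gamma)W_Ix^*-\mathbf 1/n+y+\sum_l\sigma_lY^l. \tag{3.13}$$

For a far row, the first coordinate of (3.11) gives $W_i\cdot x\le W_i\cdot x^*+\gamma\|x^*\|_1/2+\Xi_i$, where

$$\Xi_i=\sum_{j\in S}w_{ij}(z'_j-z_j)+\frac12\sum_{j\in R}(z_j'-z_j)+\sum_{j\in N}g_{ij}x_j .$$

On the other hand,
$$b_i=(1+\gamma)(W_i\cdot x^*+s_i)\ge W_i\cdot x^*+\gamma\|x^*\|_1/2+s_i+\gamma G_i\cdot x^*.$$
By (3.7), row $i$ is satisfied if $\Xi_i\le s_i/2$.

Each sum in $\Xi_i$ has $O(K)$ nonzero terms. Use (3.12) for the first two sums, and the unrevealed far weights for the third. As $\lambda s_i>1$, (3.4) gives

$$\Pr(\Xi_i>s_i/2)\le e^{-cs_i^2/K}\le n^{-2}e^{-\lambda s_i}.$$

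These probabilities sum to $o(1)$. Now reveal the far weights. Let $\mathcal G$ be the set of outcomes $(\sigma,z')$ for which $\sigma$ is good and $x$ satisfies all far rows. Whp $\mathcal G$ has probability $1-o(1)$, and it does not depend on the $Y^l$.

By Lemma 3.2 and (3.13), whp some outcome in $\mathcal G$ also satisfies all near rows, with slack at most $2/n$ in the rows of $M$. For this $x$, (2.5) yields

$$V_{\rm LP}-V_{\rm IP}\le F(u)-q\cdot x\le\frac8{\beta n}+2\Delta(K+k)=O(\Gamma).$$

This completes the proof of Theorem 1.1. ∎

## 4. Proof of Theorem 1.2

Take $\gamma=0$. Every feasible $x$ satisfies

$$\sum_j|\bar q_j||x_j-x_j^*|\le V_{\rm LP}-q\cdot x\le v_{\rm LP}-p\cdot x+2\|p-q\|_1. \tag{4.1}$$

Apply this to $x^{\rm IP}$ and $x^{\rm LP}$, and use (2.4), (3.3) and Lemma 2.2(b). For every fixed $a>0$ we find that, whp,

$$\mathrm{GAP}\le a\Gamma\quad\text{implies}\quad\mathrm{DIST}\le25\sqrt a\,\kappa\log n. \tag{4.2}$$

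Together with Theorem 1.1 this gives part (a). For part (b) we use the enumeration of [8] and [6], guided by the smoothed profits.

*Algorithm $A_\epsilon$.*

(1) Compute $q$, and solve the relaxation with profits $q$. Put $D=2a_1(\epsilon/2,\beta)\Gamma$.

(2) By depth-first search, list all $x\in\{0,1\}^n$ with $\sum_j|\bar q_j||x_j-x_j^*|\le D$. Stop with failure if the list exceeds $n^{a_2\kappa-1}$ entries.

(3) Let $\hat x$ maximise $p\cdot x$ among the feasible entries. If it exists and $p\cdot\hat x\ge V_{\rm LP}-D+\|p-q\|_1$, declare it optimal.

A feasible $x$ that is not listed has $p\cdot x<V_{\rm LP}-D+\|p-q\|_1$. So a declaration in Step 3 is always correct.

With probability at least $1-\epsilon/2-o(1)$ we have $\mathrm{GAP}\le D/2$ and $\|p-q\|_1\le D/4$. Then, by (4.1), $x^{\rm IP}$ belongs to the list and passes the test. By Lemma 2.2(a), (3.3) and Markov's inequality, the list whp has at most $2^{|S|}n\exp(2\sqrt{2nD})=n^{O(\kappa)}$ entries. Each takes $O(mn)$ operations. ∎

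## 5. Proof of Theorem 1.3

Now $b=\beta n\mathbf 1$, $\gamma=0$ and $\log m\le n^{1/8}$, so that $\kappa=O(n^{9/16})$. We show first that many rows carry an appreciable price. A nearly optimal integer solution must almost fill all of these rows, and there will be too few candidates for this to happen.

**LEMMA 5.1.** *Whp $|u|^2\le C/\kappa$, and at least $c\kappa$ rows have $u_i\ge c/(\kappa\log n)$.*

PROOF. The second assertion follows from the first. By (3.3) and Lemma 2.1(a), the rows with $u_i\ge c/(\kappa\log n)$ carry at least half of $\|u\|_1$, and we can apply the Cauchy–Schwarz inequality.

The first assertion is trivial for bounded $m$, so let $m\ge m_0(\beta)$. Put $\tau=\|u\|_1/2$. Comparison with the vector whose coordinates all equal $2(1-2\beta)/m$ gives, whp,
$$2\beta n\tau\le F(u)\le\big(2\beta(1-\beta)+Cm^{-1/2}+o(1)\big)n .$$
Thus we may assume $c\le\tau\le1-\beta/2$.

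Let $Z=\sum_{j:q_j>\tau}G^j$. Every $u'\ge0$ with $\|u'\|_1=2\tau$ satisfies

$$F(u')=2\beta n\tau+\sum_j(q_j-\tau)_+-u'\cdot Z+H(u').$$

Here $H(u')$ is the sum of $|q_j-\tau-u'\cdot G^j|$ over those $j$ for which $q_j$ lies between $\tau$ and $\tau+u'\cdot G^j$.

Let $h=m$ if $m<16\kappa$, and $h=\lceil\kappa\rceil$ otherwise. Let $u'$ spread the mass $2\tau$ equally over the $h$ rows with largest $Z_i$. Optimality of $u$ gives

$$H(u)\le H(u')+(u-u')\cdot Z. \tag{5.1}$$

We estimate the three terms.

(i) *Whp, either $|u|<\kappa^{-1/2}$ or $H(u)\ge cn|u|^2$.* Fix $(M,S)$ with $|S|\le\kappa\log n$, and condition on the items in $S$. Suppose the resulting $u$ is nonnegative, has $|u|\ge\kappa^{-1/2}$, and has $\tau$ in the above range. By (2.2), each other item has probability at least $c|u|$ of satisfying
$$u\cdot G^j\ge2c'|u|,\qquad\tau<q_j<\tau+c'|u|,$$
where $c'$ is a small constant. Such an item contributes at least $c'|u|$ to $H(u)$. Chernoff's bound gives failure probability $\exp(-cn/\sqrt\kappa)$. There are $\exp O(\kappa\log n\log(mn))$ choices of $(M,S)$, and $\kappa^{3/2}\log n\log(mn)=o(n)$.

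(ii) *Whp $H(u')\le Cn/\kappa$.* Fix a set of $h$ rows, and let $\bar g_j$ be the average of $g_{ij}$ over them. Fix a multiple $\tau'$ of $1/n$ in $[0,1]$, and put $X_j=(2|\bar g_j|-|q_j-\tau'|)_+$. If these are the rows used by $u'$ and $|\tau-\tau'|\le1/n$, then $H(u')\le1+\sum_jX_j$. Now

$$Ee^{\sqrt hX_j}\le1+E\big[4|\bar g_j|e^{2\sqrt h|\bar g_j|}\big]\le1+C/\sqrt h .$$

So $\Pr(\sum_jX_j>2Cn/h)\le e^{-Cn/\sqrt h}$. This allows a union bound over the at most $(n+1)m^h$ choices.

(iii) *Whp $(u-u')\cdot Z\le C|u|n/\sqrt\kappa$.* Sort the items by decreasing profit, which does not change the law of $G$. Then $Z$ is one of the partial sums $Z^{(l)}$ of the columns of $G$.

If $h=m$, then $m=O(\sqrt n)$ and $|u'|\le|u|$. By Doob's inequality, $\sum_i\max_l(Z_i^{(l)})^2$ has mean at most $Cmn\le Cn^2/\kappa$ and standard deviation $O(n\sqrt m)=o(n^2/\kappa)$. This gives the claim.

Otherwise $m\ge8h$, $h\ge\sqrt n$ and $\log(m/2h)\ge cL$. Fix $l\ge1$, and define $z$ by $\Pr(Z_i^{(l)}>z)=2h/m$. Hoeffding's inequality gives $0<z\le\sqrt{n\log(m/2h)}$. By log-concavity, the hazard rate of $Z_i^{(l)}$ beyond $z$ is at least
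$$\log(m/4h)/z\ge c\sqrt{L/n}=c\kappa/n .$$
Except with probability $e^{-ch}$, between $h$ and $4h$ rows exceed $z$. Their excesses are dominated by independent exponential variables of mean $Cn/\kappa$. A sixth moment bound then shows that $|(Z^{(l)}-z\mathbf 1)_+|^2\le Cn^2/\kappa$, except with probability $O(h^{-3})=o(1/n)$. So whp all this holds for every $l$. In that case $u'$ is supported on rows with $Z_i>z$, and

$$(u-u')\cdot Z=(u-u')\cdot(Z-z\mathbf 1)\le|u|\,|(Z-z\mathbf 1)_+|\le C|u|n/\sqrt\kappa .$$

Substituting (i)–(iii) in (5.1) gives $|u|\le C/\sqrt\kappa$. ∎

Next we find nearly optimal prices that are independent of some of the items. Let

$$r=\lceil\min\{\kappa^2/\sqrt n,\sqrt n\}\rceil,\quad\text{so that}\quad r\le\kappa+1,\qquad\frac{\kappa^2}{n\sqrt r}=O(n^{-1/8}). \tag{5.2}$$

Call the last $r$ items *new* and the others *old*. Form a *reference instance* by deleting the new item if $r=1$, and by replacing the new items with independent copies if $r\ge2$. Mark its quantities with a superscript $\circ$. Lemmas 2.2 and 5.1 and the bound (3.3) apply to it, with $n-1$ and $\beta n/(n-1)$ in place of $n$ and $\beta$ when $r=1$.

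**LEMMA 5.2.** $E[F(u^\circ)-V_{\rm LP}]=O(\kappa^2\sqrt{\log n}/n)$.

PROOF. If $r=1$, then $\kappa=m$ and $t=0$. Put $z_0=u^\circ\cdot W^n$, so that $F(u^\circ)=V^\circ_{\rm LP}+(q_n-z_0)_+$. Regard $V_{\rm LP}$ and $x_n^*$ as functions of $z=q_n$. For $z\le z_0$ we have $V_{\rm LP}=V_{\rm LP}^\circ$. For $z>z_0$, the derivative of $V_{\rm LP}$ is $x_n^*(z)$ almost everywhere, and it is positive by uniqueness of $u^\circ$. Hence $F(u^\circ)-V_{\rm LP}$ is at most the measure of $\{z\in[0,1]:0<x_n^*(z)<1\}$. The expectation of this measure is $\Pr(n\in S)\le m/n$.

If $r\ge2$, then $EV_{\rm LP}=EF^\circ(u^\circ)$. By exchangeability of the reference items,

$$E[F(u^\circ)-F^\circ(u^\circ)]\le r\,E\sup_{\|v\|_1\le4/\beta}\Big(E(q-v\cdot w)_+-\frac1n\sum_j(q_j^\circ-v\cdot W^{\circ j})_+\Big).$$

Symmetrisation and the contraction principle [10, Chapter 4] bound this by $(Cr/n)E\max_i|\sum_j\sigma_jw_{ij}|$, where the $\sigma_j$ are independent random signs. This is at most $Cr\sqrt{\log(2m)/n}$. The lemma follows from (2.1) and the definition of $r$. ∎

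Fix $a>0$, and let $\mathcal B$ be the event
$$\mathrm{GAP}\le a\Gamma\quad\text{and}\quad\mathrm{DIST}\le\delta\kappa\log n .$$
We show that $\Pr(\mathcal B)=o(1)$ for some $\delta=\delta(a,\beta)\in(0,1)$.

By Lemma 5.2 and (2.4), whp $F(u^\circ)-q\cdot x^{\rm LP}\le\kappa^2\log n/n$. Use (2.5), and apply Lemma 2.2(b) to the reference instance. On the old items, $x^{\rm LP}$ is then whp within distance $O(\kappa\sqrt{\log n})$ of the reference solution $x^\circ$.

Put $D=2a\Gamma$. On $\mathcal B$, apart from an event of probability $o(1)$, we also have $F(u^\circ)-q\cdot x^{\rm IP}\le D$. By (2.5), $x=x^{\rm IP}$ then has these two properties:

(5.3) Among the old items outside $S^\circ$, it differs from $x^\circ$ on a set of size at most $2\delta\kappa\log n$ and reference cost at most $D$.

(5.4) $b-Wx\ge0$ and $u^\circ\cdot(b-Wx)\le D$.

By Lemma 2.2(a), the expected number of sets as in (5.3) is at most

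$$\delta^{-4\delta\kappa\log n}\sum_l\frac{(2nD\delta^2)^l}{l!^2}\le n^{\delta'\kappa},\qquad\delta'=4\delta\big(\log(1/\delta)+\sqrt a\big).$$

There are at most $2^{|S^\circ|+r}=n^{o(\kappa)}$ choices for the remaining coordinates. So whp at most $n^{3\delta'\kappa}$ vectors $x\in\{0,1\}^n$ satisfy (5.3). The reference instance determines which they are.

Condition on the reference instance. Fix such a vector $x$ that uses at least $\beta r/4$ new items. Its slacks in different rows are independent, with densities at most $C/\sqrt r$. Take $h_1=\lceil c\kappa\rceil$ rows given by Lemma 5.1. Under (5.4) their slacks are nonnegative, with sum at most $CD\kappa\log n$. By (5.2), the probability of (5.4) is at most

$$\Big(\frac C{\sqrt r}\Big)^{h_1}\frac{(CD\kappa\log n)^{h_1}}{h_1!}\le\Big(\frac{CD\log n}{\sqrt r}\Big)^{h_1}\le n^{-c\kappa/9}.$$

Choose $\delta$ so that $3\delta'<c/10$. Then the probability that $\mathcal B$ occurs and $x^{\rm IP}$ uses at least $\beta r/4$ new items is $o(1)$.

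However, $x^{\rm IP}$ always uses at least $\beta n/2$ items, since otherwise any further item would fit. The event $\mathcal B$ is invariant under permutations of the items. Given $\mathcal B$, the fraction of new items used therefore has mean at least $\beta/2$. It is thus at least $\beta/4$ with probability at least $\beta/4$. Hence $\Pr(\mathcal B)=o(1)$.

Taking $a=a_1(\epsilon/2,\beta)$ gives the lower bound on DIST. For the gap, take $a=1$ and $a_3=(\delta/25)^2$. By (4.2), the event $\mathrm{GAP}\le a_3\Gamma$ implies $\mathcal B$ apart from an event of probability $o(1)$. ∎

## Appendix 1

PROOF OF LEMMA 3.2. We use the second moment method, as in [11], [6] and, for growing dimension, [15]. Constants here depend on $c_*$. Let $\varphi_\nu$ be the centred normal density of variance $\nu$.

We need a local limit estimate. Consider a sum of at most $k$ independent variables, uniform on intervals $[-\ell_l,\ell_l]$ with $\ell_l\le1$, whose variance is $\nu\ge c_*k/4$. Its characteristic function is $\prod_l\sin(\ell_l\xi)/(\ell_l\xi)$.

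For $|\xi|\le1$, this differs from $e^{-\nu\xi^2/2}$ by $O(k\xi^4e^{-\nu\xi^2/2})$. The reason is that $\log(\sin z/z)+z^2/6$ is nonpositive and $O(z^4)$ for $|z|\le1$. At least $ck$ of the $\ell_l$ exceed $c$, so the integral of its modulus over $|\xi|>1$ is $O(e^{-ck})$. By Fourier inversion, the density of the sum is

$$\varphi_\nu(z)+O(k^{-3/2})=\varphi_\nu(z)(1+O(1/k))\qquad(|z|\le2\sqrt k). \tag{A1}$$

Write $\omega$ for an outcome of the finite space. We have $\Pr(\|y\|_\infty>\sqrt k)\le2de^{-k/(40d)}=o(1)$. So we may assume that $\|y\|_\infty\le\sqrt k$ on $\mathcal G$.

Let $\mathcal E_\omega$ be the event, over the $Y^l$, that $\|y+\sum_l\sigma_lY^l\|_\infty\le1/n$. Put $\nu_i=\sum_l\ell_{il}^2/3$. By (A1), for $\omega\in\mathcal G$,

$$\Pr(\mathcal E_\omega)=e^{O(d/k)}\prod_i\frac2n\varphi_{\nu_i}(y_i)\ge n^{-2d}. \tag{A2}$$

Define
$$X=E_\omega\big[1_{\mathcal G}1_{\mathcal E_\omega}/\Pr(\mathcal E_\omega)\big],$$
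so that $EX=1-o(1)$. Since $\Pr(X>0)\ge(EX)^2/EX^2$, it suffices to show that $EX^2\le1+o(1)$. With $\omega,\omega'$ independent,

$$EX^2=E_{\omega,\omega'}\Big[1_{\omega,\omega'\in\mathcal G}\,\frac{\Pr(\mathcal E_\omega\cap\mathcal E_{\omega'})}{\Pr(\mathcal E_\omega)\Pr(\mathcal E_{\omega'})}\Big].$$

Put $\rho_i=\sum_l\ell_{il}^2\sigma_l\sigma_l'/(3\nu_i)$. This is a sum with independent random signs, and is subgaussian with variance parameter at most $1/(3c_*k)$.

*Case 1: some $|\rho_i|>1/2$.* This has probability at most $2de^{-3c_*k/8}$. By (A2) the ratio is at most $n^{2d}$. The contribution to $EX^2$ is $o(1)$ if $C_*$ is large.

*Case 2: all $|\rho_i|\le1/2$.* In row $i$, the sums of $\sigma_lY_{il}$ over the indices where $\sigma,\sigma'$ agree and where they disagree are independent. Their variances are $\nu_i(1\pm\rho_i)/2$, so (A1) applies to both.

Hence, on the relevant square, the joint density of $\sum_l\sigma_lY_{il}$ and $\sum_l\sigma'_lY_{il}$ is $1+O(1/k)$ times the bivariate normal density with variances $\nu_i$ and correlation $\rho_i$. The ratio of that density at $(y_i,y_i')$ to the product of its marginals is

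$$(1-\rho_i^2)^{-1/2}\exp\Big(\frac{2\rho_iy_iy_i'-\rho_i^2(y_i^2+y_i'^2)}{2\nu_i(1-\rho_i^2)}\Big)\le\exp\Big(\rho_i^2+\frac{\rho_iy_iy'_i}{\nu_i(1-\rho_i^2)}\Big).$$

Multiply over $i$ and drop the restriction $\omega'\in\mathcal G$. Now average over $y'$, with $\omega$ and $\sigma'$ fixed. As $y_i^2\le k$, the subgaussian hypothesis bounds the contribution of the terms linear in $y'$ by
$$\exp\Big(O(d/k)\sum_i\rho_i^2\Big)\le\exp\Big(\sum_i\rho_i^2\Big).$$
By Hölder's inequality, Case 2 therefore contributes at most

$$e^{O(d/k)}\,E\exp\Big(2\sum_i\rho_i^2\Big)\le e^{O(d/k)}\max_iEe^{2d\rho_i^2}=1+O(d/k)=1+o(1).\qquad∎$$
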